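\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Averaged alternating reflections in symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fern\'andez-Le\'on and Nicolae proved that the averaged alternating reflection method solves the convex feasibility problem for two sets in spaces of constant curvature. We show that it does so in every symmetric space of rank one, although reflections need not be nonexpansive there. The starting point is arbitrary in the noncompact case, and lies within an explicit distance of the solution set in the compact case. In every nonflat symmetric Hadamard manifold of higher rank, including the positive definite matrices, we find two intersecting geodesic segments for which the method cycles. This determines all symmetric Hadamard manifolds in which the method always works.
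\end{abstract}

\section{Introduction}
Let $A$ and $B$ be closed and convex subsets of a Hilbert space with $A\cap B\ne\emptyset$. A standard way of looking for a common point is the averaged alternating reflection (AAR) method, also known as the Douglas--Rachford method. It iterates the mapping $T=(I+R_AR_B)/2$, where $R_A=2P_A-I$ and $P_A$ is the metric projection. The iterates $x_n$ converge weakly to a fixed point of $T$ \cite{LioMer79,BauComLuk04}. This point may lie outside both sets, and the solution is delivered by the ``shadow'' sequence $(P_Bx_n)$, whose weak convergence is due to Svaiter \cite{Sva11}.

The method makes sense in geodesic spaces in which segments can be prolonged. Fern\'andez-Le\'on and Nicolae \cite{FerNic13} showed that reflections are nonexpansive in the model spaces $M_k^n$. For $k\le0$ they deduced that $(x_n)$ converges and that its shadow converges to a point of $A\cap B$. For $k>0$ they described the cluster points of both sequences, assuming that $A$, $B$ and $x_0$ lie in a small convex set which is invariant under $R_AR_B$. As they point out, nonexpansivity already fails in the complex Hilbert ball \cite[Example 22.1]{GoeRei84}.

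Alternating projections converge weakly in every complete CAT$(0)$ space \cite{BacSeaSim12}, so it is natural to ask whether constant curvature is needed. Arag\'on Artacho, Borwein and Tam \cite[Section 8]{AraBorTam14} suggested that the AAR method ``may continue to converge in fair generality'' (see also \cite{Sea14}). Bergmann, Persch and Steidl \cite{BerPerSte16} applied Douglas--Rachford splitting in symmetric Hadamard manifolds. Their convergence proof requires constant curvature, but they observed numerical convergence for positive definite matrices as well. The later global results in \cite{SahShaGau25} assume a nonexpansive operator, and the results on splitting methods in \cite{LauLuk21} are local and assume metric subregularity. We know of no convergence theorem for arbitrary pairs of convex sets in a manifold of nonconstant curvature.

In this paper we prove that, in a symmetric Hadamard manifold, the shadow sequence converges to a solution for all $A$, $B$ and $x_0$ if and only if the manifold is Euclidean or has rank one (Theorem \ref{th_class}). The positive part (Theorem \ref{th_conv}) adds the complex, quaternionic and octonionic hyperbolic spaces to those treated in \cite{FerNic13}, and it also covers the projective spaces. On spheres it removes the invariance assumption and gives convergence of the whole sequence under a sharp bound on $\dist(x_0,A\cap B)$. We include a version for Hilbert balls. These results rest on the observation that, in rank one, a reflection does not increase the distance to any point of the reflecting set. The negative part (Theorem \ref{th_cycle}) comes from an orbit of period three in $\mathbb H^2\times\mathbb R$. In the appendix we show that, among all Hadamard manifolds, the method is Fej\'er monotone only in Euclidean spaces and in symmetric spaces of rank one.

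One conclusion of \cite{FerNic13} is extended only in part. In finite-dimensional rank one spaces of nonconstant curvature, the shadow converges and all cluster points of $(x_n)$ are fixed points. For the convergence of $(x_n)$ itself we need an additional condition, which holds for instance when one of the sets is a body with $C^1$ boundary.

\section{Preliminaries}
We refer to \cite{BriHae99} for CAT$(k)$ spaces and to \cite{Hel78} for symmetric spaces. Put $D_k=\pi/\sqrt k$ for $k>0$ and $D_k=\infty$ for $k\le0$. Two points $x,y$ of a CAT$(k)$ space with $d(x,y)<D_k$ are joined by a unique segment $[x,y]$, whose midpoint we denote by $m(x,y)$. A set is {\it convex} if it contains $[x,y]$ for all such pairs of its points. Balls of radius less than $D_k/2$ are convex. In a CAT$(0)$ space, the distance between two linearly parametrized geodesics is a convex function of the parameter ({\it Busemann convexity}).

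A {\it Hadamard manifold} is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. We write $\log_x y$ for the initial velocity of the segment from $x$ to $y$ parametrized on $[0,1]$.

Let $\mathbb K$ stand for the real numbers, the complex numbers, the quaternions or the octonions. In the last case the dimension $n$ below equals $2$. By an {\it isotropic space} we mean one of the following.
\begin{itemize}
\item[(a)] A Euclidean space.
\item[(b)] The hyperbolic space over $\mathbb K$, that is, the open unit ball of $\mathbb K^n$ with
\begin{equation}\label{eq_hyp}
\cosh^2 d(v,w)=\frac{|1-\langle v,w\rangle|^2}{(1-|v|^2)(1-|w|^2)},\qquad \langle v,w\rangle=\sum_i\bar v_iw_i.
\end{equation}
For associative $\mathbb K$ we also allow the unit ball of $\ell_2(\mathbb K)$, called the {\it Hilbert ball}.
\item[(c)] The unit sphere $\mathbb S^n$.
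\item[(d)] The projective space over $\mathbb K$, of diameter $\pi/2$. The open ball of radius $\pi/2$ about any point is an affine chart $\mathbb K^n$ centered at that point, in which
\begin{equation}\label{eq_proj}
\cos^2 d(v,w)=\frac{|1+\langle v,w\rangle|^2}{(1+|v|^2)(1+|w|^2)}.
\end{equation}
\end{itemize}
For the octonions, (\ref{eq_hyp}) and (\ref{eq_proj}) need a correction term in general. They hold as written when $v=(v_1,0)$ with $v_1$ real, which is the only case we use. For these models see \cite[Chapter II.10]{BriHae99}, \cite[\S19]{Mos73}, \cite[Chapter 3]{Bes78} and \cite{GoeRei84}.

Up to scaling, the finite-dimensional spaces in (b)--(d) are exactly the symmetric spaces of rank one. In each isotropic space the isometry group acts transitively on unit tangent vectors. Each is a complete CAT$(k)$ space, and we always take $k=0$ in (a) and (b), $k=1$ in (c), and $k=4$ in (d).

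Let $\rho<D_k/2$. If $x,z,q$ are points of an isotropic space with $d(x,q),d(z,q)\le\rho$, then
\begin{equation}\label{eq_uc}
d(m(x,z),q)^2\le\frac12d(x,q)^2+\frac12d(z,q)^2-\frac{\kappa}{4}d(x,z)^2.
\end{equation}
For $k=0$ this is the CAT$(0)$ inequality, which holds with $\kappa=1$ for all $x,z,q$. For $k>0$ the Hessian comparison theorem gives it with $\kappa=\sqrt k\rho\cot(\sqrt k\rho)>0$, read as $1$ if $\rho=0$.

We use the following properties of the metric projection.

\begin{pro}[{\cite[Proposition II.2.4]{BriHae99}, \cite{EspFer09}}]\label{pr_proj}
Let $E$ be a nonempty closed and convex subset of a complete CAT$(k)$ space and let $\dist(x,E)<D_k/2$.
\begin{enumerate}
\item There is a unique point $P_Ex\in E$ nearest to $x$.
\item If $x\notin E$, $q\in E\setminus\{P_Ex\}$ and $d(x,q)<D_k/2$, then $\angle_{P_Ex}(x,q)\ge\pi/2$.
\item If $k=0$, then $P_E$ is nonexpansive and $d(x,P_Ex)^2+d(P_Ex,q)^2\le d(x,q)^2$ for all $q\in E$.
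\end{enumerate}
\end{pro}

When closed balls are compact, uniqueness implies that $P_E$ is continuous on $\{x:\dist(x,E)<D_k/2\}$.

Finally, let $(u_n)$ be a bounded sequence in a complete CAT$(0)$ space. The function $q\mapsto\limsup_n d(u_n,q)$ has a unique minimizer, the {\it asymptotic center} of $(u_n)$ \cite{DhoKirSim06}. The sequence {\it $\Delta$-converges} to $q$ if all its subsequences have asymptotic center $q$.

\section{Main results}
\subsection{Reflecting in isotropic spaces}
Let $E$ be a nonempty closed and convex subset of an isotropic space or of a Hadamard manifold (where $k=0$). For $\dist(x,E)<D_k/2$, the {\it reflection} of $x$ in $E$ is
\[R_Ex=\exp_b(-\log_bx),\qquad b=P_Ex.\]
Thus $d(x,R_Ex)<D_k$ and $P_Ex=m(x,R_Ex)$. In a model space, $R_E$ is nonexpansive on this domain \cite[Proposition 3.1]{FerNic13}. The part of this property that persists in rank one is the following.

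\begin{pro}\label{pr_refl}
Let $E$ be a closed and convex subset of an isotropic space. If $q\in E$ and $d(x,q)<D_k/2$, then
\[d(R_Ex,q)\le d(x,q).\]
\end{pro}

\begin{proof}
Put $b=P_Ex$ and $h=d(x,b)<D_k/2$. We may assume that $h>0$ and $q\ne b$. Note that $d(b,q)<D_k$. Let $c$ be the unit speed geodesic with $c(0)=b$ and $c(h)=x$, so that $c(-h)=R_Ex$. In the cases (a), (b), (c), (d), respectively, let
\[F(r)=r^2,\ \cosh^2r,\ -\cos r,\ -\cos^2r\quad\text{and}\quad S(t)=2t,\ \sinh2t,\ 2\sin t,\ \sin2t.\]
We claim that $\varphi(t)=F(d(c(t),q))$ satisfies
\begin{equation}\label{eq_odd}
\varphi(h)-\varphi(-h)=S(h)\varphi'(0).
\end{equation}
In case (a), $\varphi$ is a quadratic polynomial, and in case (c) it is a linear combination of $\cos t$ and $\sin t$, so (\ref{eq_odd}) holds. In cases (b) and (d) we apply an isometry to get $c(t)=(\tanh t,0,\dots)$ and $c(t)=(\tan t,0,\dots)$, respectively. Then (\ref{eq_hyp}) and (\ref{eq_proj}) give
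\[\varphi(t)=\frac{|\cosh t-q_1\sinh t|^2}{1-|q|^2}\quad\text{and}\quad\varphi(t)=-\frac{|\cos t+q_1\sin t|^2}{1+|q|^2}.\]
The odd parts of these functions are $-S(t)\operatorname{Re}q_1/(1\mp|q|^2)$. Since $S'(0)=2$, (\ref{eq_odd}) follows.

By the first variation formula and Proposition \ref{pr_proj},
\[\varphi'(0)=-F'(d(b,q))\cos\angle_b(x,q)\ge0.\]
As $S(h)>0$, we get $\varphi(-h)\le\varphi(h)$. The function $F$ is strictly increasing on the range of the metric, which gives the result.
\end{proof}

\subsection{Convergence results}
Throughout this subsection $X$ is an isotropic space, $A,B\subseteq X$ are closed and convex, $C=A\cap B$ is nonempty, and
\begin{equation}\label{eq_start}
\rho:=\dist(x_0,C)<D_k/2.
\end{equation}
Condition (\ref{eq_start}) is no restriction when $X$ is noncompact. The AAR method is $x_{n+1}=Tx_n$, where $Tx=m(x,R_AR_Bx)$. We write
\[b_n=P_Bx_n,\qquad y_n=R_Bx_n,\qquad a_n=P_Ay_n,\qquad z_n=R_Ay_n.\]
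Let $\Omega$ be the closed ball of radius $\rho$ about $P_Cx_0$. By Proposition \ref{pr_refl}, $R_A$ and $R_B$ map $\Omega$ into itself. Since $\Omega$ is convex, so do $P_A$, $P_B$ and $T$. Hence all these sequences are well defined and stay in $\Omega$.

Proposition \ref{pr_refl} says nothing about distances to fixed points of $T$ outside $C$, so the argument of \cite{FerNic13} is not available. We identify the limit of the shadow by projecting onto $C$ instead. This is a familiar device for Fej\'er monotone sequences (see \cite{BauBor96}).

\begin{lemma}\label{le_fejer}
Let $\kappa$ be as in (\ref{eq_uc}), and put $\rho_n=\dist(x_n,C)$ and $p_n=P_Cx_n$.
\begin{itemize}
\item[(1)] If $q\in C$, and either $k=0$ or $d(x_n,q)\le\rho$, then
\begin{equation}\label{eq_fejer}
d(x_{n+1},q)^2+\kappa\,d(x_n,x_{n+1})^2\le\frac12d(x_n,q)^2+\frac12d(y_n,q)^2\le d(x_n,q)^2.
\end{equation}
\item[(2)] The sequence $(\rho_n)$ is nonincreasing and $\sum_nd(x_n,x_{n+1})^2\le\rho^2/\kappa$.
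\item[(3)] The sequence $(p_n)$ converges to a point $p\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Proposition \ref{pr_refl} gives $d(z_n,q)\le d(y_n,q)\le d(x_n,q)$. Since $d(x_n,z_n)=2d(x_n,x_{n+1})$, (1) follows from (\ref{eq_uc}). Taking $q=p_n$ we get $\rho_{n+1}^2+\kappa\,d(x_n,x_{n+1})^2\le\rho_n^2$, which proves (2).

Let $l\ge n$. By (1), $d(x_l,p_n)\le\rho_n$. Since $m(p_n,p_l)\in C$, inequality (\ref{eq_uc}) yields
\[\rho_l^2\le d(m(p_n,p_l),x_l)^2\le\frac12\rho_n^2+\frac12\rho_l^2-\frac\kappa4d(p_n,p_l)^2.\]
Thus $d(p_n,p_l)^2\le2(\rho_n^2-\rho_l^2)/\kappa$, and $(p_n)$ is a Cauchy sequence.
\end{proof}

For $p\in C$, let $N(p)$ be the cone of tangent vectors $u$ at $p$ which separate the two sets, in the sense that
\[\langle u,\log_pb\rangle\le0\le\langle u,\log_pa\rangle\quad\text{for all }a\in A,\ b\in B\text{ close to }p.\]
From here on, $\langle\cdot,\cdot\rangle$ denotes the Riemannian metric.

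\begin{theorem}\label{th_conv}
Let $X$ be a finite-dimensional isotropic space, let $A,B\subseteq X$ be closed and convex with $A\cap B\neq\emptyset$, and let $x_0$ satisfy (\ref{eq_start}). Then:
\begin{itemize}
\item[(1)] The shadow sequence $(P_Bx_n)$ converges to a point $p\in A\cap B$.
\item[(2)] The sequence $(x_n)$ is bounded, and each of its cluster points $x$ satisfies $Tx=x$ and $P_Bx=p$.
\item[(3)] If $X$ has constant curvature, or if $N(p)$ is contained in a line, then $(x_n)$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p$ be given by Lemma \ref{le_fejer}. The ball $\Omega$ is compact, and $P_B$, $P_C$ and $T$ are continuous on it. Let $x$ be a cluster point of $(x_n)$. Then $P_Cx=p$. Since $d(x_n,x_{n+1})\to0$, we also have $Tx=x$, that is, $R_AR_Bx=x$. As in \cite{FerNic13},
\[P_Bx=m(x,R_Bx)=m(R_AR_Bx,R_Bx)=P_AR_Bx.\]
So the point of $B$ nearest to $x$ belongs to $C\subseteq B$, and therefore $P_Bx=P_Cx=p$. This proves (2). By compactness, every subsequence of $(P_Bx_n)$ now has a further subsequence converging to $p$, which proves (1).

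Suppose that $X$ has constant curvature. Then $\Omega$ is isometric to a ball in a model space. Replacing $A$ and $B$ by their intersections with $\Omega$ does not change the reflections on $\Omega$, so $R_AR_B$ is nonexpansive there by \cite[Proposition 3.1]{FerNic13}. Hence $d(z_n,x)\le d(x_n,x)$ for a cluster point $x$. Choose $n_0$ with $d(x_{n_0},x)<D_k/2$. By convexity of balls, $d(x_n,x)$ is nonincreasing for $n\ge n_0$, and so it tends to $0$.

Suppose finally that $N(p)$ is contained in a line. For a cluster point $x$, put $u=\log_px$. Then $|u|=\lim_n\rho_n$ and $P_B\exp_p(u)=P_A\exp_p(-u)=p$, so $u\in N(p)$ by Proposition \ref{pr_proj}. Hence there are at most two cluster points. The cluster set of a sequence in a compact space with $d(x_n,x_{n+1})\to0$ is connected, so there is only one.
\end{proof}

The cone $N(p)$ is contained in a line whenever one of the sets is the closure of an open set with $C^1$ boundary. If $k=0$ and one set meets the interior of the other, then $N(p)=\{0\}$, and $(x_n)$ itself converges to $p$. We do not know whether the assumption in (3) can be dropped.

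Theorem \ref{th_conv} contains Theorems 3.4 and 3.6 of \cite{FerNic13}. Indeed, in the latter result $A\cap B$ is nonempty and lies, together with $x_0$, in a set of diameter less than $D_k/2$. The next example shows that the bound (\ref{eq_start}) is sharp on spheres.

\begin{ex}
In $\mathbb S^2$, let $B$ and $A$ be the great circles through the poles that contain the meridians of longitude $0$ and $\pi/3$, respectively. If $x$ lies on the equator at a longitude $\phi\in(\pi/3)\mathbb Z$, then $R_Bx$, $R_AR_Bx$ and $Tx$ lie on the equator at longitudes $-\phi$, $\phi+2\pi/3$ and $\phi+\pi/3$. The orbit has period six. Both the orbit and its shadow stay at distance $\pi/2$ from $A\cap B$.
\end{ex}

For $k=0$ we also obtain an estimate which depends neither on the space nor on its dimension. Since $b_n=m(y_n,x_n)$ and $a_n=m(y_n,z_n)$, Busemann convexity gives $d(a_n,b_n)\le d(x_n,x_{n+1})$. Hence
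\begin{equation}\label{eq_rate}
\sum_{n\ge0}\dist(P_Bx_n,A)^2\le\sum_{n\ge0}d(a_n,b_n)^2\le\dist(x_0,A\cap B)^2.
\end{equation}
In particular, all but at most $\rho^2/\varepsilon^2$ of the shadows lie within $\varepsilon$ of $A$. We use this to treat the infinite-dimensional case.

\begin{theorem}\label{th_ball}
Let $X$ be the real, complex or quaternionic Hilbert ball, let $A,B\subseteq X$ be closed and convex with $A\cap B\ne\emptyset$, and let $x_0\in X$.
\begin{itemize}
\item[(1)] The asymptotic center of every subsequence of $(P_Bx_n)$ belongs to $A\cap B$.
\item[(2)] If the closed bounded subsets of one of the sets $A$, $B$ are compact, then $(P_Bx_n)$ converges to a point of $A\cap B$.
\item[(3)] In the real Hilbert ball, $(P_Bx_n)$ always $\Delta$-converges to a point of $A\cap B$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $q$ be the asymptotic center of a subsequence of $(b_n)$. By nonexpansivity of the projections,
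\[d(b_n,P_Bq)\le d(b_n,q)\quad\text{and}\quad d(b_n,P_Aq)\le d(b_n,q)+2d(a_n,b_n).\]
By (\ref{eq_rate}) and the uniqueness of the asymptotic center, $q=P_Aq=P_Bq$.

(2) By (\ref{eq_rate}), every subsequence of $(b_n)$ has a further subsequence converging to some $q\in C$. Along it, $d(x_n,q)\le d(x_n,b_n)+o(1)\le\rho_n+o(1)$. Proposition \ref{pr_proj} gives $d(p_n,q)^2\le d(x_n,q)^2-\rho_n^2\to0$. Hence $q$ is the point $p$ of Lemma \ref{le_fejer}.

(3) For $q\in C$, (\ref{eq_fejer}) shows that $d(x_n,q)$ and $d(y_n,q)$ converge to a common limit $L(q)$, and $L(q)\ge\lim_n\rho_n=L(p)$. By the hyperbolic law of cosines,
\[\cosh d(x_n,q)+\cosh d(y_n,q)=2\cosh d(x_n,b_n)\cosh d(b_n,q).\]
Dividing by the same identity for $p$, we get
\[\frac{\cosh d(b_n,q)}{\cosh d(b_n,p)}\longrightarrow\frac{\cosh L(q)}{\cosh L(p)}\ge1.\]
Thus $\limsup d(b_n,p)\le\limsup d(b_n,q)$ along every subsequence. By (1) we may take for $q$ the asymptotic center of that subsequence, and then $q=p$.
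\end{proof}

\subsection{Periodic orbits in higher rank}
We show next that the method can fail in the product of the real hyperbolic plane $\mathbb H^2$ with a line.

\begin{theorem}\label{th_cycle}
There are geodesic segments $A$ and $B$ in $\mathbb H^2\times\mathbb R$ with a common endpoint, and a point $x_0$, such that the AAR sequence starting at $x_0$ has period three and its shadow is constantly equal to a point outside $A$.
\end{theorem}

\begin{proof}
We first construct the $\mathbb H^2$-component of the orbit and then choose the heights. Indices $j$ are taken modulo $3$.

We use the upper half-plane model. The point symmetry about $w=u+iv$ is the isometric involution $s_w(\zeta)=u-v^2/(\zeta-u)$. The midpoint of $\zeta=\xi+i\eta$ and $\zeta'=\xi'+i\eta'$ is
\begin{equation}\label{eq_mid}
m(\zeta,\zeta')=\frac{\eta'\xi+\eta\xi'}{\eta+\eta'}+i\,\frac{\sqrt{\eta\eta'}}{\eta+\eta'}\sqrt{(\xi-\xi')^2+(\eta+\eta')^2}.
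\end{equation}
For $r\in[2,3]$, $\varepsilon\in(0,1/3)$ and $\beta>0$, put
\[(\nu_1,\nu_2,\nu_3)=(1/r,1,r),\qquad\mu_j=\varepsilon\nu_j,\qquad w=1+i\beta,\qquad w_j=\frac{i\beta}{\sqrt{\mu_j}}.\]
We look for $\zeta_1,\zeta_2,\zeta_3\in\mathbb H^2$ such that
\begin{equation}\label{eq_cycle}
\zeta_{j+1}=m(\zeta_j,s_ws_{w_j}\zeta_j)\quad\text{for all }j.
\end{equation}
With $\delta=\beta^{-2}$ we have
\[s_ws_{w_j}\zeta=1+\frac{\mu_j\zeta}{1+\delta\mu_j\zeta}.\]
The right-hand side is an isometry of $\mathbb H^2$ for every real $\delta$, and it depends smoothly on $\delta$. So (\ref{eq_cycle}) also makes sense for $\delta=0$.

\medskip\noindent{\it Step 1: the case $\delta=0$.} Write $\zeta_j=\xi_j+i\eta_j$. By (\ref{eq_mid}), the system (\ref{eq_cycle}) becomes
\begin{equation}\label{eq_limit}
\xi_{j+1}=\frac{1+2\mu_j\xi_j}{1+\mu_j},\qquad\eta_{j+1}^2=\mu_j\eta_j^2+\mu_j(\xi_{j+1}-\xi_j)^2.
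\end{equation}
The first recursion is affine in $\xi_j$, with slopes $2\mu_j/(1+\mu_j)\in(0,1)$. Once it is solved, the second is affine in $\eta_j^2$, with slopes $\mu_j\in(0,1)$. Hence there is a unique $3$-periodic solution $(\xi_j,\eta_j^2)$. It is rational in $(\varepsilon,r)$ and regular at $\varepsilon=0$. From (\ref{eq_limit}) we obtain, uniformly in $r\in[2,3]$,
\[\xi_{j+1}=1+\varepsilon\nu_j+O(\varepsilon^2),\qquad\eta_{j+1}^2=\varepsilon^3\nu_j(\nu_j-\nu_{j-1})^2+O(\varepsilon^4).\]
Put $Q_j=\mu_j\eta_j^2$. Then $Q_j=\varepsilon^4\nu_j\nu_{j-1}(\nu_{j-1}-\nu_{j-2})^2+O(\varepsilon^5)$, that is,
\[(Q_1,Q_2,Q_3)=\varepsilon^4(r-1)^2\left(1,\ \frac{(r+1)^2}{r^3},\ \frac1r\right)+O(\varepsilon^5).\]
The quotient $(r+1)^2/r^3$ equals $9/8$ at $r=2$ and $16/27$ at $r=3$. We may therefore fix $\varepsilon$ so small that the $\xi_j$ are pairwise distinct and the $\eta_j^2$ are positive for all $r\in[2,3]$, and
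\begin{equation}\label{eq_Q}
Q_3<Q_1\text{ for all }r\in[2,3],\qquad Q_2>Q_1\text{ for }r=2,\qquad Q_2<Q_1\text{ for }r=3.
\end{equation}
Since $\xi_j\ne\xi_{j-1}$, (\ref{eq_limit}) also gives
\begin{equation}\label{eq_gap}
\eta_j^2>Q_{j-1}\quad\text{for all }j\text{ and all }r\in[2,3].
\end{equation}
From now on $\eta_j$ and $Q_j$ always denote these values, computed at $\delta=0$.

\medskip\noindent{\it Step 2: the choice of $\beta$ and $r$.} Consider the composition of the three maps in (\ref{eq_cycle}) for $\delta=0$. In the coordinates $(\xi,\eta^2)$ its derivative is triangular, with diagonal entries $\prod_j2\mu_j/(1+\mu_j)$ and $\prod_j\mu_j$. Neither equals $1$. By the implicit function theorem and the compactness of $[2,3]$, the solution from Step 1 extends to a continuous family of solutions $\zeta_j=\zeta_j(r,\delta)$ of (\ref{eq_cycle}) on $[2,3]\times[0,\delta_0]$, for some $\delta_0>0$.

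The points $w_j$ lie on the unit speed geodesic $\gamma(t)=i\beta\varepsilon^{-1/2}e^t$. More precisely,
\[w_j=\gamma(t_j),\qquad(t_1,t_2,t_3)=(\ell,0,-\ell),\qquad\ell=\tfrac12\log r.\]
Define
\[U_j=d(w,\zeta_j),\qquad V_j=\frac{d}{dt}\Big|_{t=t_j}\frac12d(\gamma(t),\zeta_j)^2.\]
We have $\cosh d(i\alpha,\zeta)=(\alpha^2+|\zeta|^2)/(2\alpha\operatorname{Im}\zeta)$. So, as $\alpha\to\infty$ with $\zeta$ in a compact subset of $\mathbb H^2$,
\[d(i\alpha,\zeta)=\log\frac{\alpha}{\operatorname{Im}\zeta}+O(\alpha^{-2}),\qquad\alpha\frac{\partial}{\partial\alpha}d(i\alpha,\zeta)=1+O(\alpha^{-2}).\]
Note that $U_j=d(i\beta,\zeta_j-1)$. Hence, as $\beta\to\infty$ and uniformly in $r$,
\[U_j=\log\beta-\tfrac12\log\eta_j^2+o(1),\qquad V_j=\log\beta-\tfrac12\log Q_j+o(1).\]
By (\ref{eq_Q}) and (\ref{eq_gap}), we can fix $\beta$ so large that $V_1-V_2$ has opposite signs at $r=2$ and $r=3$, while for all $r\in[2,3]$
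\begin{equation}\label{eq_UV}
V_3>V_1\qquad\text{and}\qquad V_{j-1}>U_j\ \text{ for all }j.
\end{equation}
By the intermediate value theorem we can now fix $r$ with $V_1=V_2$. Define $\sigma>0$ by $\sigma^2\ell=V_3-V_1$. Then
\begin{equation}\label{eq_V}
V_{j-1}-V_j=\sigma^2t_j\quad\text{for }j=1,2,3.
\end{equation}

\medskip\noindent{\it Step 3: the sets and the orbit.} In $\mathbb H^2\times\mathbb R$, midpoints and point symmetries are computed componentwise. Consider the geodesic $\Gamma(t)=(\gamma(t),\sigma t)$ and the points
\[b=(w,0),\qquad x_j=(s_w\zeta_j,\,-V_{j-1}/\sigma),\qquad y_j=(\zeta_j,\,V_{j-1}/\sigma).\]
For $\tau>0$, the Cauchy--Schwarz inequality in the first factor gives
\[\langle\log_bx_j,\log_b\Gamma(\tau)\rangle\le U_j\,d(w,\gamma(\tau))-V_{j-1}\tau\le U_j\,d(w,\gamma(0))-(V_{j-1}-U_j)\tau.\]
By (\ref{eq_UV}) we can fix $\tau>\ell$ such that this is negative for all $j$. Put
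\[p=\Gamma(\tau),\qquad A=[\Gamma(-\ell),p],\qquad B=[b,p].\]
The distance from $x_j$ is convex along $B$ and, by the choice of $\tau$, has positive derivative at $b$. Hence $P_Bx_j=b$ and $R_Bx_j=y_j$.

The convex function $t\mapsto\frac12d(\Gamma(t),y_j)^2$ has derivative $V_j+\sigma^2t_j-V_{j-1}$ at $t_j$, which vanishes by (\ref{eq_V}). Hence $P_Ay_j=\Gamma(t_j)=(w_j,\sigma t_j)$ and
\[R_AR_Bx_j=(s_{w_j}\zeta_j,\ 2\sigma t_j-V_{j-1}/\sigma).\]
Applying the involution $s_w$ to (\ref{eq_cycle}) gives $m(s_w\zeta_j,s_{w_j}\zeta_j)=s_w\zeta_{j+1}$. Using (\ref{eq_V}) again, we conclude that
\[Tx_j=(s_w\zeta_{j+1},\ \sigma t_j-V_{j-1}/\sigma)=(s_w\zeta_{j+1},\,-V_j/\sigma)=x_{j+1}.\]
The orbit of $x_0=x_3$ is not constant because $V_3\ne V_1$, so it has period three. Its shadow is always $b$, and $b\notin A$ because $w$ does not lie on the imaginary axis.
\end{proof}

An interior point condition does not prevent this behavior. Let $c$ parametrize $B$ by arc length starting from $b$. By Step 3 there is $\theta>0$ with $d(x_j,c(t))\ge d(x_j,b)+\theta t$ for all $j$ and $t$. Let $B'$ be the union of the closed balls of center $c(t)$ and radius $\theta t$. This set is compact, and it is convex by Busemann convexity. Moreover, $P_{B'}x_j=b$ by the triangle inequality. So the pair $A,B'$ has the same periodic orbit, although $p\in A\cap\operatorname{int}B'$.

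We can now give the classification announced in the introduction.

\begin{theorem}\label{th_class}
For a symmetric Hadamard manifold $M$ the following are equivalent:
\begin{itemize}
\item[(1)] For all closed and convex $A,B\subseteq M$ with $A\cap B\ne\emptyset$ and all $x_0\in M$, the shadow of the AAR sequence converges to a point of $A\cap B$.
\item[(2)] For all geodesic segments $A,B\subseteq M$ with a common endpoint and all $x_0\in M$, the shadow of the AAR sequence has a cluster point in $A\cap B$.
\item[(3)] $M$ is Euclidean or has rank one.
\end{itemize}
\end{theorem}

\begin{proof}
Scaling the metric does not change the method. So (3) implies (1) by Theorem \ref{th_conv}, and clearly (1) implies (2).

Suppose that (3) fails. We recall why $M$ then contains a totally geodesic rescaled copy of $\mathbb H^2\times\mathbb R$. Write $M=\mathbb R^l\times M'$, where $M'$ is a nontrivial symmetric space of noncompact type. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be its Cartan decomposition, $\vartheta$ the Cartan involution, and $\mathfrak a\subseteq\mathfrak p$ a maximal abelian subspace. Take a restricted root $\alpha$, its dual vector $H_\alpha\in\mathfrak a$, and a root vector $Y\ne0$. Then $H_\alpha,Y,\vartheta Y$ span a copy of $\mathfrak{sl}_2(\mathbb R)$, so $H_\alpha$ and $Y-\vartheta Y$ span the tangent space of a totally geodesic plane of constant negative curvature. If $l\ge1$, take the product of this plane with a line in $\mathbb R^l$. If $l=0$, then $\dim\mathfrak a\ge2$ and there is $H\in\mathfrak a\setminus\{0\}$ with $\alpha(H)=0$. This vector commutes with the copy of $\mathfrak{sl}_2(\mathbb R)$, so $H_\alpha$, $Y-\vartheta Y$ and $H$ span a Lie triple system tangent to the required product.

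For sets and points in a complete totally geodesic submanifold of $M$, projections, reflections and midpoints agree with those computed in $M$. Thus Theorem \ref{th_cycle} shows that (2) fails.
\end{proof}

In particular, the AAR method can cycle on a consistent problem in any product of two or more hyperbolic spaces of dimension at least two, and in the space of positive definite $n\times n$ matrices with the affine invariant metric for every $n\ge2$.

\section{Appendix: A related property of Hadamard manifolds}
The proof of Theorem \ref{th_conv} is based on the Fej\'er monotonicity of the method with respect to $A\cap B$. We prove here, without assuming any symmetry, that this property holds in no further Hadamard manifold.

\begin{pro}
For a Hadamard manifold $M$ the following are equivalent:
\begin{itemize}
\item[(1)] $d(Tx,q)\le d(x,q)$ for all closed and convex $A,B\subseteq M$, all $q\in A\cap B$ and all $x\in M$.
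\item[(2)] The same inequality holds whenever $A$ and $B$ are geodesic lines.
\item[(3)] $M$ is Euclidean or a symmetric space of rank one.
\end{itemize}
\end{pro}

\begin{proof}
By Lemma \ref{le_fejer}, we only need to show that (2) implies (3). We may assume that $\dim M\ge2$.

Fix $q,y\in M$. For a unit vector $e$ at $q$, let $L_e$ be the geodesic line through $q$ with direction $e$, and let $R_e$ be the reflection in $L_e$. The segment $[y,R_ey]$ is orthogonal to $L_e$ at its midpoint, so $R_e$ is an involution. The function $t\mapsto d(y,\exp_qte)^2$ has second derivative at least $2$, so by the implicit function theorem $R_ey$ depends smoothly on $e$. Put $g(e)=d(R_ey,q)^2$.

Given $e_0$, apply (2) with $B=L_{e_0}$, $A=L_e$ and $x=R_{e_0}y$. It shows that $e\mapsto d(m(x,R_ey),q)^2$ attains its maximum at $e_0$. The differential of this function at $e_0$ is half that of $g$. So every $e_0$ is a critical point of $g$, and $g$ is constant. Choosing $e$ with $y\in L_e$, we find that the constant is $d(y,q)^2$. Thus the reflection in a line preserves the distance to each point of that line. In other words,
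\begin{equation}\label{eq_sym}
d(\exp_bu,\exp_bv)=d(\exp_b(-u),\exp_bv)\quad\text{for all }b\in M\text{ and all orthogonal }u,v\in T_bM.
\end{equation}

Let $u,v\in T_bM$ be orthonormal, let $c(t)=\exp_btu$, and put
\[h(t)=\frac{d^2}{ds^2}\Big|_{s=0}\frac12d(c(t),\exp_bsv)^2.\]
By (\ref{eq_sym}), $h$ is even. For $t\ne0$ we have $h(t)=-t\langle J'(0),v\rangle$, where $J$ is the Jacobi field along $c$ with $J(0)=v$ and $J(t)=0$. Let $\mathcal R$ be the curvature tensor. In a parallel frame, write the Jacobi operator $\mathcal R(\cdot,c')c'$ as $K_0+tK_1+O(t^2)$. The matrix solutions of the Jacobi equation with initial data $(I,0)$ and $(0,I)$ are
\[Y(t)=I-\frac{t^2}2K_0-\frac{t^3}6K_1+O(t^4),\qquad Z(t)=t\Big(I-\frac{t^2}6K_0-\frac{t^3}{12}K_1+O(t^4)\Big).\]
Since $J'(0)=-Z(t)^{-1}Y(t)v$, we get
\[h(t)=1-\frac{t^2}3\langle K_0v,v\rangle-\frac{t^3}{12}\langle K_1v,v\rangle+O(t^4).\]
Therefore $\langle(\nabla_u\mathcal R)(v,u)u,v\rangle=0$ for all orthonormal $u,v$, and hence for all $u,v$. It is classical that this identity implies $\nabla\mathcal R=0$ (see \cite{Bes78,VanWil83}). Being complete and simply connected, $M$ is a symmetric space.

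If (3) failed, $M$ would contain a totally geodesic rescaled copy of $\mathbb H^2\times\mathbb R$, as in the proof of Theorem \ref{th_class}. Then (\ref{eq_sym}) would hold in $\mathbb H^2\times\mathbb R$. Take tangent vectors $u',v'$ at a point of $\mathbb H^2$, both of length $t$ and making an angle of $\pi/3$. The vectors $u=(u',t)$ and $v=(v',-t/2)$ are orthogonal, and (\ref{eq_sym}) becomes
\[d(\exp(-u'),\exp v')^2-d(\exp u',\exp v')^2=2t^2.\]
By the hyperbolic law of cosines, both distances equal $2t+O(1)$ as $t\to\infty$. So the left-hand side is $O(t)$, a contradiction.
\end{proof}

\end{document}
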